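\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\NOT}{\mathsf{NOT}}
\newcommand{\HALF}{\mathsf{HALF}}
\newcommand{\NOR}{\mathsf{NOR}}
\newcommand{\SUM}{\mathsf{SUM}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Win-Lose Games One Edge Away from Planarity]{Exact Nash Equilibria of Win-Lose Games Are PPAD-Complete One Edge Away from Planarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Win-lose bimatrix game, near-planar graph, graphs on surfaces, Nash equilibrium, PPAD}

\begin{abstract}
A Nash equilibrium of a win-lose bimatrix game can be computed in polynomial time when the graph of the game is planar (Addario-Berry, Olver and Vetta, 2007 \cite{AOV07}), and also for several larger classes of graphs (Datta and Krishnamurthy, 2010 \cite{DK10}).

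We prove that one additional edge can make the problem as hard as it is for general bimatrix games. Finding an exact Nash equilibrium is PPAD-complete for win-lose games whose graph becomes planar when a single specified edge is deleted. This holds even if one payoff matrix is the identity and the other has at most six ones in each row and column. Consequently the problem is PPAD-complete on every closed surface other than the sphere and the projective plane. The projective plane remains open.
\end{abstract}

\maketitle

\section{Introduction}

Every finite game has an equilibrium in mixed strategies (Nash, 1951 \cite{Na51}), but finding one appears to be intractable. The problem is complete for Papadimitriou's class PPAD \cite{Pa94}, by the work of Daskalakis, Goldberg and Papadimitriou \cite{DGP09} and, for two players, of Chen, Deng and Teng \cite{CDT09}. Abbott, Kane and Valiant \cite{AKV05} proved hardness for \emph{win-lose} bimatrix games, where all payoffs are $0$ or $1$. Recently, Batziou, Fearnley, Ghosh and Savani \cite{BFGS26} proved it for win-lose games with at most three ones in each row and column of each matrix.

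A win-lose game is the same thing as a bipartite digraph, and several tractable classes are defined in terms of this graph. Codenotti, Leoncini and Resta \cite{CLR06} solved games with at most two ones per row and column. The basic topological result is the following.

\begin{theorem}[Addario-Berry, Olver and Vetta, 2007 \cite{AOV07}]\label{thm:aov}
Given a win-lose bimatrix game whose graph is planar, a Nash equilibrium can be computed in polynomial time.
\end{theorem}

Datta and Krishnamurthy \cite{DK10} extended this to graphs whose triconnected components are planar, $K_5$ or $V_8$, and they asked what causes the hardness of general win-lose games. They handle $K_5$ by deleting one well-chosen edge and appealing to the planar case. It is natural to hope that the same can be done whenever a few deletions make the graph planar, or whenever the genus is bounded. We show that this fails at the first step, unless all of PPAD can be solved in polynomial time.

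\begin{theorem}\label{thm:main}
Finding an exact Nash equilibrium is PPAD-complete for win-lose bimatrix games with both of the following properties:
\begin{enumerate}
\item the graph of the game becomes planar when one specified edge is deleted;
\item one payoff matrix is the identity, and the other has at most six ones in each row and column.
\end{enumerate}
\end{theorem}

Thus changing one payoff from $1$ to $0$ turns each hard instance into a game covered by Theorem~\ref{thm:aov}. The extra edge can be drawn on an ordinary handle or on a twisted one. Every closed surface other than the sphere and the projective plane contains a punctured torus or a punctured Klein bottle, so we obtain the following.

\begin{corollary}
Let $\Sigma$ be a closed surface other than the sphere and the projective plane. Finding an exact Nash equilibrium of a win-lose game whose graph is embedded in $\Sigma$ is PPAD-complete.
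\end{corollary}

The reductions in \cite{AKV05,BFGS26} impose no topological restriction. On the other hand, \cite{BFGS26} has better sparsity and covers inverse-polynomial approximation, while we use exponentially small quantities and treat exact equilibria. For a different problem on which one extra edge causes hardness, see Cabello and Mohar \cite{CM13}.

We borrow several ideas. Mehta \cite{Me14} reduced two-dimensional piecewise linear fixed point problems to games, and Deligkas, Fearnley and Savani \cite{DFS20} did so with circuits of constant width. Our drawing is a spiral, like that of a one-queue layout (Heath and Rosenberg \cite{HR92}). We also use imitation games \cite{MT10}, Bennett's uncomputation \cite{Be73}, a commutator in the manner of Barrington \cite{Ba89}, and the fold of Smale's horseshoe \cite{Sm67}.

Section~\ref{sec:outline} outlines the argument and Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} contains the reduction, and Section~\ref{sec:future} lists open problems.

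\section{Outline of Proof}\label{sec:outline}

\subsection{Forcing a computation}
An equilibrium gives non-negative weights on the vertices of a digraph. Each positive vertex contributes one linear equation, while a vertex of weight zero contributes only an inequality. The planar algorithm exploits this by finding an equilibrium supported on a single cycle.

We arrange the graph along a path, the \emph{lane}, which winds around a cylinder and is joined to its own neighboring turns. If any vertex is positive, then positivity spreads forward to the end of the lane. The extra edge carries it back to the beginning, and from there it spreads along the whole lane. No numerical data are sent along this edge.

\subsection{Computing without crossings}
The resulting equations simulate a small machine whose operations are all monotone. To compute a non-monotone function, we store two numbers as tiny differences between three nearly equal values. Moving values around the cylinder then applies homeomorphisms of the plane to the pair of differences. We show that finding an approximate fixed point of a composition of such homeomorphisms is already PPAD-hard.

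\subsection{Extracting the answer}
Two such machines are placed back to back, and each computes one coordinate of the displacement of the hard map. This coordinate appears as a small perturbation of a linear function. At each end of the pair, a gadget of constant size cancels the linear part and forces the perturbation to be nearly zero.

\section{Background and Preliminaries}\label{sec:prelim}

All norms and distances are in the maximum norm, $s^+=\max(s,0)$, and rational numbers are written in binary.

\subsection{Win-lose bimatrix games}

A win-lose game is a pair of $0/1$ matrices $(M_R,M_C)$. Its graph has a vertex for each row and each column. There is an edge from row $i$ to column $j$ if $M_R(i,j)=1$, and from column $j$ to row $i$ if $M_C(i,j)=1$. A Nash equilibrium is a pair of mixed strategies in which every pure strategy that is used is a best response.

Let $D$ be a digraph in which every vertex has an in-neighbor. Consider the game in which $M_R$ is the adjacency matrix of $D$ and $M_C$ is the identity. Its graph $\widehat D$ has a column vertex $u^-$ and a row vertex $u^+$ for each vertex $u$ of $D$. It has the edges $u^-u^+$, and an edge $u^+w^-$ for each arc $u\to w$.

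\begin{definition}
Given non-negative weights on the vertices of $D$, the \emph{load} of a vertex is the total weight of its out-neighbors. The weighting is \emph{balanced} if it is not identically zero, every load is at most $1$, and every vertex of positive weight has load exactly $1$.
\end{definition}

\begin{lemma}\label{lem:balanced}
In any Nash equilibrium of this game, the strategy of the column player, divided by the payoff of the row player, is a balanced weighting.
\end{lemma}

\begin{proof}
The row player's payoff is positive because every vertex has an in-neighbor. If column $u$ is used, then row $u$ has maximum probability. So row $u$ is used and is a best response.
\end{proof}

We use the same symbol for a vertex and its weight. All weights lie in $[0,1]$.

\subsection{A complete problem}

An instance of \textsc{2D-Brouwer} is a circuit computing a coloring $\kappa:\{0,\dots,N-1\}^2\to\{0,1,2\}$, where $N$ is a power of two. The coloring satisfies $\kappa(i,0)=2$ for all $i$ and $\kappa(0,j)=1$ for $j>0$, and all other boundary points have color $0$. A solution is a unit square whose corners carry all three colors.

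\begin{theorem}[Chen and Deng, 2009 \cite{CD09}; see {\cite[Section 2.2]{Me14}} for this form]
\textsc{2D-Brouwer} is PPAD-complete.
\end{theorem}

\subsection{Words}

Let $k(s)=\max(s,s/2)$. A \emph{word} is a composition of the following homeomorphisms of $\mathbb R^2$, called \emph{letters}, where $\rho>0$ and $\tau$ are rational:
\[
P_\rho(u,w)=(-u-w,\rho u),\qquad S_\tau(u,w)=(u,w+\tau),\qquad K(u,w)=(u,k(w)).
\]
The size of a word is the length of its description. Its Lipschitz constant and its value at the origin are at most exponential in its size. We write
\[
Y[g](x,y)=(x,y+g(x)),\qquad X[g](x,y)=(x+g(y),y).
\]

\begin{lemma}\label{lem:words}
Words for the following maps can be computed in polynomial time:
\begin{enumerate}
\item any orientation-preserving rational affine map;
\item the inverse of a word, and its conjugate by any invertible rational affine map;
\item $X[g]$ and $Y[g]$, for an explicitly listed continuous piecewise linear function $g$ with rational data.
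\end{enumerate}
\end{lemma}

\begin{proof}
We have $P_1^3=\id$. So $D_\rho=P_\rho P_1^2$, which is $(u,w)\mapsto(u,\rho w)$, is a word. So are $H=P_1^2D_2P_1$, which is $(u,w)\mapsto(2u,w-u)$, and $H^{-1}$. The word $H^{-1}D_2HD_{1/2}$ is the shear $(u,w)\mapsto(u,w-u)$. Following it by $P_1$ gives the rotation $(u,w)\mapsto(-w,u)$. These maps, their inverses and the $S_\tau$ give (1) by Gaussian elimination.

For (2), use $k^{-1}(s)=-2k(-s)$ and the fact that the reflection $(u,w)\mapsto(-u,w)$ commutes with $K$. For (3), conjugating $Y[x]$ by $(x,y)\mapsto(k(x),y)$ gives $Y[k^{-1}]=Y[2x-x^+]$. Every $g$ is an affine function plus a linear combination of translates of $x^+$.
\end{proof}

\section{Hardness of Finding a Nash Equilibrium}\label{sec:main}

We describe the graph, state four lemmas, and deduce Theorem~\ref{thm:main}. The lemmas are proved in the subsections that follow.

\medskip\noindent\textbf{Moves.}
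Consider vertices $t_0,\dots,t_n$, with $n$ odd, called \emph{tokens}. A token is even or odd according to its index. Each $t_i$ with $i\ne0,2$ is made by a \emph{move} of one of four types. The vertices $m,m',q,q'$ are private to the move.
\[
\begin{array}{l|l|l}
\text{type}&\text{arcs}&\text{intended value of }t_i\\ \hline
\NOT& p\to t_{i-1},t_i&1-t_{i-1}\\
\HALF& p\to t_{i-1},m,t_i;\quad m\to m',t_i;\quad p'\to m,m'&(1-t_{i-1})/2\\
\NOR& p\to q,q';\quad q\to t_{i-1},t_i;\quad q'\to t_j,t_i&1-\max(t_{i-1},t_j)\\
\SUM& p\to t_{i-1},t_j,t_i&1-t_{i-1}-t_j
\end{array}
\]
The $\NOR$ and $\SUM$ moves are \emph{gates}. The token $t_j$ is the \emph{partner} of the gate. We require $j\ge3$ and $j\equiv i\pmod 2$, and different gates have different partners.

Each move has a \emph{main block}, with \emph{entry} $p$ and \emph{exit} $t_i$. This block \emph{reads} $t_{i-1}$ and, for a gate, also $t_j$. A $\HALF$ move has in addition a \emph{helper block}, with entry $p'$ and exit $m'$.

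We arrange the blocks in an even and an odd \emph{schedule}. The main block of move $i$ has position $i$ in the schedule with the parity of $i$. In the other schedule, the helper of move $i$ has position $i$, and a gate with partner $t_j$ appears a second time, at position $j+\frac12$.

\begin{definition}
A \emph{coil} is a sequence of moves with the following properties.
\begin{enumerate}
\item[(C1)] Move $1$ is a $\NOR$ gate. Both tokens read by a $\SUM$ gate are made by $\HALF$ moves.
\item[(C2)] The gates occur in the same order in both schedules. The position of each gate in the even schedule exceeds its position in the odd schedule by more than $1$.
\item[(C3)] The last gate, called the \emph{neck}, is a $\SUM$ gate with partner $b=t_n$. We call its entry $z$, its exit $v$, and the other token that it reads $\ell$. Each of $\ell$ and $b$ is made by the last of five consecutive moves $\HALF,\NOT,\HALF,\NOT,\HALF$. One odd token $a$, made by a $\HALF$ move, with index strictly between those of $v$ and $b$, is marked.
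\end{enumerate}
\end{definition}

Merge the two schedules into one sequence of blocks, the \emph{lane}. Before the first gate, and between consecutive gates, the blocks of the even schedule go first. Identify the entry of the first block with $t_2$, and every other entry with the exit of the preceding block. By (C2):
\begin{enumerate}
\item[(Lag)] A block at position $e$ of the even schedule precedes, on the lane, every block at position $e-1$ or more of the odd schedule.
\end{enumerate}
The neck is the last block of the even schedule, and the lane ends at $b$.

\medskip\noindent\textbf{Stages.}
A \emph{stage} is a coil together with the arcs $z\to a$ and $b\to a$ and a \emph{divider}. The divider has new vertices $y_0,\dots,y_3$. Writing $y_4=t_2$, its arcs are
\[
y_i\to y_{i+1},t_0\quad(0\le i\le3),\qquad t_0\to y_1,y_2,y_3,y_4,t_1 .
\]
The digraph $D$ consists of three stages in cyclic order. Primes on stage vertices refer to the next stage. Stages $1$ and $2$ are each joined to the next by the arcs
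\[
b\to y_0',t_0',\qquad z\to y_1' .
\]
Stage $3$ is joined to stage $1$ by the single arc $b\to y_0'$. The corresponding edge of $\widehat D$ is the \emph{extra edge}.

\begin{lemma}\label{lem:planar}
The graph $\widehat D$ without the extra edge is planar. Every vertex of $D$ has an in-neighbor, and all in-degrees and out-degrees are at most $6$.
\end{lemma}

\begin{lemma}\label{lem:active}
In every balanced weighting of $D$, every token made by a move other than a neck has its intended value. Moreover, for stages $1$ and $2$,
\begin{gather}
v=1-\ell-b-a-y_1',\label{eq:v}\\
t_2'=1-t_0'=\max\{a,(1-t_1')/4\},\qquad y_1'=(1-t_1'-3t_2')^+ .\label{eq:div}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:stage}
Given a word $W$ and a rational $\eta\in(0,1)$, one can compute in polynomial time a rational $\eps_0>0$ and, given any rational $\eps\in(0,\eps_0]$, a coil with the following property. Suppose that all tokens lie in $[0,1]$ and that those made by moves other than the neck have their intended values. Put $V=W-\id$. Then
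\[
\ell+b=\tfrac18-g_0,\qquad t_1=\min\{1-t_0,\ \tfrac12t_2+\tfrac1{16}+g_1\},\qquad a=\tfrac25v+\tfrac1{40}+g_2,
\]
where $|g_0|\le\eps\eta$ and $|g_i-\eps V_i(t_2,v)|\le\eps\eta$ for $i=1,2$.
\end{lemma}

\begin{lemma}\label{lem:hard}
Given an instance of \textsc{2D-Brouwer} and non-degenerate rational intervals $I_1,I_2$, one can compute in polynomial time a word $W$ and a rational $\eta_0\in(0,1)$ with the following properties. Let $V=W-\id$, and let $p$ be within $\eta_0$ of $I_1\times I_2$.
\begin{enumerate}
\item If $p_i$ is within $\eta_0$ of the lower end of $I_i$, then $V_i(p)\ge0$. If it is within $\eta_0$ of the upper end, then $V_i(p)\le0$.
\item If $\|V(p)\|<\eta_0$, then a solution of the instance can be computed from $p$ in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The problem is in PPAD, as it is for all bimatrix games. For hardness, apply Lemma~\ref{lem:hard} with
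\[
I_1=[\tfrac5{24},\tfrac{15}{56}],\qquad I_2=[\tfrac{11}{24},\tfrac{17}{28}]=\tfrac52I_1-\tfrac1{16}.
\]
Apply Lemma~\ref{lem:stage} with $\eta=\eta_0/5$, using $W$ for stage $2$ and the empty word for stages $1$ and $3$. Use the same $\eps$ in all three. Every $|g_i|$ is then at most $\gamma=\eps(1+\max_{[0,1]^2}\|V\|)$. We take $\eps$ so small that $\gamma$ is a sufficiently small absolute constant times $\eta_0$. This needs polynomially many bits. By Lemma~\ref{lem:planar} the game has the required form, and by Lemma~\ref{lem:balanced} any equilibrium gives a balanced weighting.

Consider the junction of stage $1$ or $2$ with the next stage. Since $t_1'\le1-t_0'=t_2'$, equation \eqref{eq:div} gives $t_2'\ge\frac15$. So the minimum defining $t_1'$ is attained by its second term. Put
\[
Z=1-t_1'-3t_2'=\tfrac{15}{16}-\tfrac72t_2'-g_1' .
\]
By \eqref{eq:div}, $y_1'=Z^+$ and $Z\le t_2'$, and $Z=t_2'$ whenever $t_2'>a$. We also have $v=\frac52a-\frac1{16}-\frac52g_2$. Substituting this in \eqref{eq:v} gives $y_1'=\frac{15}{16}-\frac72a+\frac52g_2+g_0$, and hence
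\[
g:=g_1'+\tfrac52g_2+g_0=(Z^+-Z)-\tfrac72(t_2'-a).
\]
The two bracketed terms are non-negative, and at most one is positive. Therefore $|t_2'-a|\le|g|$ and $-|g|\le Z\le t_2'$. This places $t_2'$ within $O(\gamma)$ of $I_1$, and $v=\frac52t_2'-\frac1{16}+O(\gamma)$. If $g<0$, then $Z=t_2'$, so $t_2'=\frac5{24}+O(\gamma)$. If $g>0$, then $Z=-g$, so $t_2'=\frac{15}{56}+O(\gamma)$.

Now let $p=(t_2,v)$ be taken from stage $2$. Its first coordinate is governed by the first junction, where $|g-\eps V_1(p)|\le\frac92\eps\eta$. Its second is governed by the second junction, where $|g-\frac52\eps V_2(p)|\le\frac92\eps\eta$. So $p$ is within $\eta_0$ of $I_1\times I_2$.

If $V_i(p)\le-\eta_0$, then $g<0$ at junction $i$. So $p_i$ is within $\eta_0$ of the lower end of $I_i$, contradicting Lemma~\ref{lem:hard}(1). Likewise $V_i(p)\ge\eta_0$ is impossible. Thus $\|V(p)\|<\eta_0$, and $p$ yields a solution of the given instance.
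\end{proof}

\subsection{Drawing the graph}

\begin{proof}[Proof of Lemma~\ref{lem:planar}]
The statements about degrees follow from the lists of arcs.

Fix a stage. On the sphere, draw a simple path that starts $t_0^-,t_0^+,t_2^-$ and follows the lane to $b^+$. In a $\HALF$ block it passes through $m^-,m^+$. Call the two sides of the path even and odd. In a $\NOR$ block making $t_i$, the path splits into two parallel branches, with $q$ on the side of the parity of $i$ and $q'$ on the other side. In a $\HALF$ block making $t_i$, draw the edge $p^+t_i^-$ close to the path, on the side opposite to the parity of $i$. The rest of the sphere, outside the small faces just created, is a disc bounded by the two sides.

The other edges of the coil, together with $t_0^+t_1^-$, join the even side to the odd side. To see this, list them for $i=1,\dots,n$ as follows:
\begin{enumerate}
\item the edge by which move $i$ reads $t_{i-1}$, or $t_0^+t_1^-$ if $i=2$;
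\item if move $i$ is a $\HALF$ move, the edges $p'^+m^-$ and $m^+m'^-$, in this order;
\item if $t_i$ is a partner, the edge by which its gate reads it.
\end{enumerate}
Each edge joins a block of the even schedule to a block of the odd schedule, where $t_0$ and $t_2$ count as even. Attach its ends to the corresponding sides. The lane respects both schedules, so the ends advance weakly along both sides as we go through the list. Hence these edges can be drawn in the disc without crossings.

The last of these edges is $z^+b^-$, and it is attached to the even side at $z^+$. So $z^+a^-$ and $b^+a^-$ can be added along the even side, leaving $z^+$ and $b^+$ on a common face. At the other end, the path $t_0^-t_0^+t_2^-$ bounds a face on its odd side.

Draw the divider separately. Place the path $y_0^-,y_0^+,y_1^-,\dots,y_3^+,y_4^-$ horizontally. Put $t_0^-$ above it, joined to $y_0^+,\dots,y_3^+$, and $t_0^+$ below it, joined to $y_1^-,\dots,y_4^-$. Route the edge $t_0^-t_0^+$ around the right end. The path $t_0^-t_0^+t_2^-$ bounds an inner face, and we glue the drawing of the coil into this face.

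The outer face of the divider contains $t_0^-$, $y_0^-$ and $y_1^-$. We place the earlier stages in it, with the face containing their last $z^+$ and $b^+$ turned outward. The three joining edges can then be drawn without crossings. Doing this at both junctions draws everything except the extra edge.
\end{proof}

\subsection{Positivity along the lane}

\begin{proof}[Proof of Lemma~\ref{lem:active}]
Fix a balanced weighting. We begin with local facts.

For every $i\ge1$, some vertex has arcs to both $t_{i-1}$ and $t_i$, so
\begin{equation}\label{eq:adj}
t_i\le1-t_{i-1}.
\end{equation}
If the entry of a $\NOT$ move, a $\NOR$ gate, or a $\SUM$ gate other than a neck is positive, then its token has the intended value. For $\NOR$, this is because one of $q,q'$ is positive.

In a $\HALF$ move we always have $t_i\ge m$, since $m>0$ implies $m'+t_i=1\ge m+m'$. So
\begin{equation}\label{eq:half1}
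p>0\ \Longrightarrow\ t_i\ge(1-t_{i-1})/2 .
\end{equation}
If $p'>0$, then $m+m'=1\ge m'+t_i$, so $t_i=m$. Hence
\begin{equation}\label{eq:half2}
p'>0\ \Longrightarrow\ t_i\le(1-t_{i-1})/2\ \text{ and }\ m'\ge\tfrac12 .
\end{equation}

In a divider, put $\xi=1-t_0$. Every out-neighbor of $t_0$ has weight at most $\xi$, so $t_0=1$ is impossible. If $y_i>0$ for some $i\le3$, then $y_{i+1}=\dots=y_4=\xi>0$. In that case $y_3>0$ and $y_3+\xi\le1$, so $t_0>0$. If $t_0>0$, then $y_1+\dots+y_4=1-t_1\ge t_0$, so $t_2>0$. Finally, $y_1\le\frac14$ always, because $y_1>0$ implies $y_2=y_3=y_4\ge y_1$.

\smallskip\noindent\emph{Step 1. Suppose that $j\ge2$ is the least even index with $t_j>0$ in a stage. Then every block after $t_j$, up to and including the neck, has a positive entry and reads only tokens of weight less than $1$. Those made by $\HALF$ moves have weight less than $\frac12$.}

We argue by induction along the lane. Let $B$ be such a block, with all entries from $t_j$ up to that of $B$ positive, and let $B$ read $t_k$. We know that $t_0<1$, and that $t_k=0$ if $k$ is even and $2\le k<j$.

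In all other cases $t_{k-1}$ is one of these positive entries. Indeed, if $k$ is odd, then $B$ follows $t_j$ in the even schedule, so $k-1\ge j$. If $k\ge j$ is even, then $t_{k-1}$ follows $t_k$ on the lane by (Lag), and it precedes $B$ in the odd schedule. So $t_k<1$ by \eqref{eq:adj}. If $t_k$ is made by a $\HALF$ move, its helper lies between $t_{k-1}$ and $B$, so $t_k<\frac12$ by \eqref{eq:half2}.

If $B$ is not the neck, the local facts and (C1) now show that its exit is positive. This completes the induction.

\smallskip\noindent\emph{Step 2. If $v$ or a later odd token is positive, then all later entries and $b$ are positive.}

After the neck there are only helpers, and $\NOT$ and $\HALF$ blocks that make odd tokens. Helpers preserve positivity. If $t_{k-2}>0$, then the block making $t_k$ reads $t_{k-1}<1$, so its exit is positive.

\smallskip\noindent\emph{Step 3. If a stage has a positive vertex, then $t_0'>0$.}

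Suppose that $t_0'=0$, so that $y_0'=y_1'=0$. The load of $b$ is then $a$. Since $z$ has arcs to $a$ and $b$, we have $a\le1-b$, and so $b=0$. By Step 2, $v=a=0$, and the load of $z$ is $\ell$. If some even token other than $t_0$ were positive, Step 1 would give $z>0$ and $\ell<1$, which is impossible. So these tokens vanish, and therefore the whole divider vanishes. The vertex $m$ of each $\HALF$ move making an even token vanishes too.

Consider the last positive vertex on the lane. It is not $b$. It is not the vertex $m$ of a $\HALF$ move, since $t_i\ge m$. By (Lag), every arc leaving any other vertex of the lane goes forward on the lane or ends at a vertex just shown to be zero. So this positive vertex has load $0$, a contradiction.

\smallskip
Some vertex is positive, so Step 3 gives $t_0>0$ in all three stages. Hence $t_2>0$, and Step 1 applies with $j=2$.

The $\NOT$ blocks and helpers of the five moves leading to $\ell$ precede the neck. So do those leading to $b$, and so does the helper of $a$. By \eqref{eq:half2}, $\ell\le\frac18$, $b\le\frac18$ and $a<\frac12$. As $y_1'\le\frac14$, the load of $z$ can equal $1$ only if $v>0$. By Step 2 all entries are positive. This gives the intended values and \eqref{eq:v}.

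It remains to prove \eqref{eq:div}. Put $\xi'=1-t_0'$. Since $b>0$, we have $\xi'=a+y_0'$. Also
\[
1-t_1'=y_1'+\dots+y_4'\le4\xi',
\]
with equality if $y_0'>0$. So $\xi'=\max\{a,(1-t_1')/4\}\le\frac12$.

If one of $y_1',y_2',y_3'$ is positive, then $t_2'=\xi'$. Otherwise $t_2'=1-t_1'\ge1-\xi'\ge\xi'$, and again $t_2'=\xi'$. Finally, $y_1'>0$ implies $y_1'=1-t_1'-3\xi'$, and $y_1'=0$ implies $1-t_1'\le3\xi'$.
\end{proof}

\subsection{Running two programs in a coil}

A \emph{list program} acts on a real number $T$, the \emph{trunk}, and a list of real \emph{items}. Its instructions are the following:
\begin{itemize}
\item put a copy of $T$ at the front of the list;
\item duplicate or delete an item, or insert a rational constant from $[-\frac12,\frac12]$;
\item replace two adjacent items by their mean, or by their maximum;
\item \emph{wrap}: remove the last item $C$ and set $T\leftarrow2T+C$.
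\end{itemize}
Our programs start and end with one item, so they define maps $(T,C)\mapsto\Pi(T,C)$.

\begin{lemma}\label{lem:programs}
Given list programs $\Pi,\Pi'$ and a rational $\delta>0$, one can construct in polynomial time a coil with the following property. Under the hypothesis on tokens in Lemma~\ref{lem:stage}, both $\ell$ and $b$ are within $\delta$ of $\frac1{16}$. Moreover, there are $x^*,y^*\in[-\frac12,\frac12]$ and $s$ such that $t_1=\min(1-t_0,s)$ and
\[
\|(t_2-\tfrac12,s-\tfrac12)-\Pi(x^*,-y^*)\|\le\delta,\qquad
\|(v-\tfrac12,2a-\tfrac12)-\Pi'(y^*,x^*)\|\le\delta .
\]
\end{lemma}

\begin{proof}
\emph{Cells and wires.}
Regard the even tokens as successive values of a register $r$. The pair of moves $\NOT,\HALF$ performs $r\leftarrow r/2$. The pair $\HALF,\NOT$ performs $r\leftarrow(1+r)/2$. So $M$ such pairs \emph{preset} $r$ to any given constant in $[0,1]$, with error at most $2^{-M}$.

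We divide the sequence of moves into \emph{cells}, joined by directed \emph{wires}. A cell consists of a preset, then moves for its incoming wires, then moves for its outgoing wires. Its \emph{value} is the register after the incoming wires. A wire is \emph{forward} if its source is earlier than its target, and \emph{backward} otherwise.

There are four kinds of wire. In the table, $c$ is the value of the source, and a star marks the move that makes the partner of the gate.
\[
\begin{array}{l|l|l|l}
\text{wire}&\text{at the source}&\text{at the target}&\text{new }r\\ \hline
\text{forward extremal}&\NOT,\NOT^*&\NOT,\NOR&\min(r,1-c)\\
\text{backward extremal}&\NOT^*,\NOT&\NOR,\NOT&\max(r,1-c)\\
\text{forward averaging}&\NOT,\HALF^*&\HALF,\SUM&(r+1-c)/2\\
\text{backward averaging}&\HALF^*,\NOT&\NOT,\HALF,\SUM,\NOT&(r+1-c)/2
\end{array}
\]
An averaging wire changes the register at its source, so it will be the only wire leaving that cell.

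The first wire entering a cell is always extremal. The preset is $1$ if this wire is forward and $0$ if it is backward, so the wire sets $r$ to $1-c$, up to an error $2^{-M}$. With a second wire, the cell computes the mean of two such complements. It can also compute their minimum if both wires are forward, or their maximum if both are backward.

\emph{Layers.}
A \emph{layer} is a trunk cell followed by one cell for each item. The layers of one program have alternating signs. A cell with value $c$ stores the number $\pm(c-\frac12)$, according to the sign of its layer. So a single wire between consecutive layers copies the stored number.

The layers of $\Pi$ come first in the coil, in reverse order of execution. Those of $\Pi'$ follow, in order of execution. In both programs the wires into item cells run in the direction of execution, and the wires between trunk cells run against it.

An instruction other than wrap is performed between two consecutive layers. The item cells of the new layer receive wires from the cells on which they depend, and the old trunk cell copies the new one. These wires respect the order of the cells in the two layers. A maximum is placed in a layer of sign $+$ for $\Pi$, and of sign $-$ for $\Pi'$.

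For a wrap, the other items are copied as usual, and the trunk is treated as follows.
\begin{itemize}
\item In $\Pi$, the old trunk cell receives a wire from the new one. It then receives an averaging wire from the last cell of its own layer.
\item In $\Pi'$, we first copy the trunk through two more layers. The trunk cell of the second of these receives a wire from the new trunk cell, one layer further on. It then receives an averaging wire from the cell of the removed item, two layers back.
\end{itemize}
In both cases the averaging wire joins layers of equal sign. So $T_{\rm old}=(T_{\rm new}-C)/2$, as required.

By adding layers that only copy, we make each instruction advance by an even number of layers. We give sign $+$ to the input and output layers.

\emph{The middle.}
Let $(A,B)$ and $(A',B')$ be the input layers of $\Pi$ and $\Pi'$. Put one more cell $F$ between them, so that the order is $A,B,F,A',B'$. Add the wires $A\to F$, $A'\to B$ and $F\to B'$. If $A$ stores $x^*$ and $A'$ stores $y^*$, then $B$ stores $-y^*$ and $B'$ stores $x^*$.

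\emph{The ends.}
The first layer is the output layer of $\Pi$. Let $s$ be the value of its item cell. Its trunk cell has no preset. It begins with $t_0,t_1,t_2$ and has value $t_2$. The gate making $t_1$ serves as a backward extremal wire from the item cell, so $t_1=\min(1-t_0,s)$.

After the output layer of $\Pi'$ we add two cells $E_1,E_2$.
\begin{itemize}
\item The cell $E_1$ presets $\frac12$ and applies $\NOT,\HALF$ three times, making $\ell$. It continues with the neck and a $\NOT$ move, so its value is $1-v$. It sends a wire to the last trunk cell of $\Pi'$, which therefore has value $v$.
\item The cell $E_2$ receives a wire from the output item of $\Pi'$. It then applies $\HALF$, making $a$, so $2a$ is the value of that item. It continues with $\NOT$, a preset to $\frac12$, and $\HALF,\NOT,\HALF,\NOT,\HALF$, making $b$.
\end{itemize}
We count the neck as a wire from $E_2$ to $E_1$.

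\emph{The coil conditions.}
Conditions (C1) and (C3) are built in, once we know that the neck is the last gate. The gate of a wire has its odd position in the earlier of its two cells and its even position in the later one. A preset separates these positions.

Order the wires by their earlier ends, breaking ties by their later ends. Then the later ends are also in non-decreasing order. This is clear for wires between consecutive layers. The averaging wire of a wrap lies between two consecutive groups of such wires. The wires at the middle and the ends are checked directly, and the neck comes last.

Only a trunk cell or $E_2$ can have an incoming and an outgoing wire whose other ends lie on the same side of it. In each such case the incoming wire comes first in our order. So within each cell the wires on either side can be placed in this order, and (C2) holds.

Each instruction is $3$-Lipschitz and is executed with error $O(2^{-M})$. It therefore suffices to take $M$ linear in $\log(1/\delta)$ and the lengths of the programs.
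\end{proof}

\subsection{Evaluating a word by monotone operations}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
We first allow one more instruction, which replaces two adjacent items by any rational convex combination of them. It is removed at the end.

\emph{Nominal values.}
We attach a known positive \emph{scale} to the trunk and to each item, and write its actual value as its scale times a \emph{nominal} value. Mixing an item with the constant $0$ lowers its scale by any desired factor and keeps its nominal value. By first adjusting scales, we can therefore perform the following operations on nominal values:
\begin{itemize}
\item take a non-negative linear combination of two adjacent items;
\item take the maximum of two adjacent items;
\item add a constant to an item.
\end{itemize}
Suppose that the coefficients and constants are at most $L\ge1$ in absolute value, and that all scales are at most $1$. Then each operation divides the least scale by at most $O(L)$.

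Let $\theta\in(0,\frac12)$ be a parameter, to be chosen below. Suppose that the trunk has scale $\mu\le1$ and nominal value $r_0$, and that the last item has nominal value $r$. Lower the scale of that item to $2\mu\theta/(1-\theta)$, and wrap. The trunk now has scale $2\mu/(1-\theta)$ and nominal value $r_0+\theta(r-r_0)$. This is possible whenever the item's scale is at least $4\theta$.

\emph{Simulating letters.}
Let $U$ be a word with $h$ letters of type $P_\rho$. Give the trunk the initial scale $((1-\theta)/2)^h\ge4^{-h}$, so that its final scale will be $1$. Suppose that initially the trunk and the item have nominal values $x$ and $y$. Form the list $(r_1,r_2)=(2x,2x+y)$, with $r_0=x$.

We maintain the following invariant. After a part of $U$ containing $i$ letters of type $P_\rho$, with current point $(u,w)$,
\[
(r_1-r_0,\ r_2-r_1)=\theta^i(u,w).
\]
\begin{itemize}
\item For $S_\tau$, add $\theta^i\tau$ to $r_2$.
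\item For $K$, duplicate both items and replace $r_2$ by $\max\{(r_1+r_2)/2,\ r_2\}$.
\item For $P_\rho$, form the list $(r_0,\ (1-\theta\rho)r_0+\theta\rho r_1,\ r_2)$, and wrap its last item. The trunk becomes $r_0+\theta^{i+1}(u+w)$. The new differences are $\theta^{i+1}(-u-w,\rho u)$.
\end{itemize}
At the end, $U_1(x,y)=\theta^{-h}(r_1-r_0)$.

We use this for two words, described below. In each program, the input item is given the initial scale of the other program's trunk. All initial scales and nominal inputs then have exponential bounds independent of $\theta$. So do the scales of the items between wraps, and the intermediate points $(u,w)$. Hence a $\theta$ with polynomially many bits makes $\theta\rho\le1$ for every letter and makes all wraps possible. It also makes the final trunk $T=r_0$ differ from $x$ by less than any prescribed exponentially small amount.

\emph{The output.}
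Let $0<\lambda<1$ and $|c|<(1-\lambda)/2$ be constants. Consider
\begin{equation}\label{eq:out}
\lambda T+c+\eps\bigl(U_1(x,y)-T\bigr)=(\lambda-\eps-\eps\theta^{-h})r_0+\eps\theta^{-h}r_1+c .
\end{equation}
For every $\eps$ below a computable threshold with polynomially many bits, this is a convex combination of the actual trunk, the actual first item, and a constant in $[-\frac12,\frac12]$. The program ends by computing it and deleting the other items.

Let $W^\circ(p)=W(p+(\frac12,\frac12))-(\frac12,\frac12)$.
\begin{itemize}
\item For $\Pi$, take $U$ to be the conjugate of $W^\circ$ by $(x,y)\mapsto(x,-y)$, with $\lambda=\frac12$ and $c=-\frac3{16}$.
\item For $\Pi'$, take $U$ to be the conjugate of $W^\circ$ by $(x,y)\mapsto(y,x)$, with $\lambda=\frac45$ and $c=-\frac1{20}$, and use $2\eps$ in place of $\eps$.
\end{itemize}
Both are words by Lemma~\ref{lem:words}. Let $x$ and $y$ be the nominal values of $x^*$ and $y^*$ in Lemma~\ref{lem:programs}. The two programs have nominal inputs $(x,-y)$ and $(y,x)$. So the term $U_1$ in \eqref{eq:out} equals $W_1^\circ(x,y)$ for $\Pi$, and $W_2^\circ(x,y)$ for $\Pi'$.

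Choose $\theta$ so small that replacing $(x,y)$ by the two final trunk values changes these terms by at most $\eta/2$. Then \eqref{eq:out} gives the asserted formulas for $s$ and $2a$, with $g_i$ within $\eps\eta/2$ of $\eps V_i(t_2,v)$, apart from the error in executing the programs.

It remains to bound that error. A convex combination of adjacent items can be approximated by bisection: duplicate both items, average the middle two, delete one end, and repeat. Polynomially many rounds make the total error smaller than any prescribed exponentially small amount. The same holds for the error $\delta$ in Lemma~\ref{lem:programs}. We choose both so that their combined effect on each $g_i$, including $g_0$, is at most $\eps\eta/2$.
\end{proof}

\subsection{Words with hard fixed points}

We need a short word for a shear that oscillates exponentially often. The following claim is proved in Appendix~\ref{app:comb}.

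\begin{claim}\label{claim:comb}
For each integer $r\ge0$ and rational $\gamma\in(0,\frac14]$, there is a continuous function $c_{r,\gamma}:\mathbb R\to[0,1]$ with the following properties. For each integer $i$, it is constant on $[i+\gamma,i+1-\gamma]$. The constant is $1$ if $i$ is odd and $0<i<2^r$, and $0$ otherwise. Given $R$, a word that agrees with $Y[c_{r,\gamma}]$ on $[-R,R]^2$ can be computed in time polynomial in $r$ and the lengths of $R$ and $\gamma$.
\end{claim}

\begin{lemma}\label{lem:push}
Given an integer $R$ and a circuit recognizing a set $A$ of integer points in $[-R,R]^2$, one can compute in polynomial time a word that acts on $[-R,R]^2$ as $p\mapsto p+\lambda(p)(1,0)$, where $0\le\lambda\le\frac1{16}$. If no point of $A$ is within distance $2$ of $p$, then $\lambda(p)=0$. If all integer points within distance $1$ of $p$ are in $A$, then $\lambda(p)\ge2^{-10}$.
\end{lemma}

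\begin{proof}
After a translation, the box and all points within distance $2$ of it lie in $[0,2^n-1]^2$. We may assume that the circuit has only NAND gates. Let $m$ be $2n$ plus the number of gates.

We compose polynomially many maps. Each is a word or, up to affine conjugation and inversion, a shear from Claim~\ref{claim:comb}. All intermediate points stay in a box of exponential size, so each shear can be replaced by a word.

A \emph{tile} is the closed ball of radius $\frac38$ about an integer point. For $0\le e<m$, put
\[
\beta_e(x)=c_{m-e,\,2^{-e-3}}\bigl(2^{-e}(x+\tfrac12)\bigr).
\]
Within $\frac38$ of an integer $i$, this function equals bit $e$ of $i$ if $0\le i<2^m$, and equals $0$ otherwise. Let $g$ be an integer plus an integer combination of the $\beta_e$. Then $X[g]$ and $Y[g]$ permute the tiles, moving each by a translation. Starting from a tile $(i,j)$ with $0\le i,j<2^n$, such shears can do the following.
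\begin{enumerate}
\item Add $2^ni$ to the second coordinate. Then subtract $i$, read from these new bits, from the first coordinate. The first coordinate is now $0$.
\item For each NAND gate, add its two input bits to the first coordinate. Add the complement of bit $1$ of that sum to a fresh bit of the second coordinate. Then subtract the two input bits again.
\item Add the complement of the output bit to the first coordinate.
\end{enumerate}
Call the composition $\Theta$. It takes the tile $(i,j)$ to a tile $(i',j')$ with $0\le j'<2^m$, where $i'=0$ if and only if $(i,j)\in A$.

Put $g(y)=2^{-10}c_{m+1,1/4}(2y+\frac32)$. This function vanishes at distance $\frac38$ or more from the integers. It equals $2^{-10}$ within $\frac18$ of each of $0,\dots,2^m-1$. Let $\psi$ be continuous, with slope $\frac12$ on $[-\frac14,\frac14]$ and slope $1$ elsewhere. It is a composition of $k$, $k^{-1}$ and translations, so $\Psi(x,y)=(\psi(x),y)$ is a word. The commutator
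\[
\Gamma=X[-g]\,\Psi^{-1}X[g]\,\Psi
\]
replaces $x$ by $\psi^{-1}(\psi(x)+g(y))-g(y)$. So it moves points to the right by an amount in $[0,g(y)]$. The amount is $0$ unless $-\frac14-2^{-10}<x<\frac14$, and it equals $g(y)$ when $|x|\le\frac18$. In particular $\Gamma$ maps each tile $(0,j')$ to itself and fixes all other points.

On $[0,2^n-1]^2$, the map $\Theta^{-1}\Gamma\Theta$ therefore moves only points in the tiles of $A$. It moves them to the right by at most $2^{-10}$, and by exactly this amount within $\frac18$ of $A$.

Compose its $64$ conjugates under the translations by $\sigma\in\{0,\frac18,\dots,\frac78\}^2$. The total movement is at most $\frac1{16}$, and only points within distance $2$ of $A$ move. Every $p$ is within $\frac1{16}$ of some $o+\sigma$ with $o\in\mathbb Z^2$, and then $\|p-o\|\le1$. If $o\in A$, the factor belonging to $\sigma$ moves the current point by $2^{-10}$.
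\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Give a point $p\in[0,16N)^2$ the color $\kappa(\lfloor p_1/16\rfloor,\lfloor p_2/16\rfloor)$. Put $Q=[8,16N-8]^2$. Let $d_0=(-1,-1)$, $d_1=(1,0)$ and $d_2=(0,1)$.

For each color $c$, let $L_c$ be the power of the linear map $(x,y)\mapsto(-y,x-y)$ that takes $(1,0)$ to $d_c$. This map has order three, and $L_c^{\pm1}$ has norm at most $2$. Let $A_c$ consist of the integer points $o$ such that $L_co$ is within distance $3$ of a point of color $c$. Apply Lemma~\ref{lem:push} to $A_c$ with $R=64N$, and conjugate the resulting word by $L_c$. Let $G$ be the composition of the three words obtained.

For $p$ within $\frac12$ of $Q$, we have
\[
G(p)-p=\sum_c\lambda_cd_c=(\lambda_1-\lambda_0,\ \lambda_2-\lambda_0),\qquad 0\le\lambda_c\le\tfrac1{16}.
\]
The point moves by at most $\frac18$ before each factor is applied. So $\lambda_c\ge2^{-10}$ if $p$ has color $c$. Also, $\lambda_c>0$ only if color $c$ occurs within distance $7+\frac18$ of $p$.

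Within $\frac12$ of the left or the bottom side of $Q$, the boundary conditions give $\lambda_0=0$. Near the right side they give $\lambda_1=0$, and near the top they give $\lambda_2=0$. This is the sign condition (1).

If $\|G(p)-p\|<2^{-11}$, then any two of the $\lambda_c$ differ by less than $2^{-10}$, so all three are positive. All three colors thus occur in a square of side less than $16$ about $p$. This square meets at most two rows and two columns of the $16\times16$ patches, which gives a solution of the instance.

Finally, conjugate $G$ by the coordinatewise increasing affine map from $Q$ onto $I_1\times I_2$. Take $\eta_0$ to be $2^{-11}$ times the minimum of $1$ and its two slopes.
\end{proof}

\section{Conclusion and Future Work}\label{sec:future}

Measured by the number of edges that must be deleted to make the graph planar, the complexity of finding an exact equilibrium of a win-lose game is now determined. It is polynomial for zero edges \cite{AOV07} and PPAD-complete for one. Among closed surfaces, only the projective plane is undecided. We expect it to be tractable, but we have no proof.

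Two other questions remain. Our extra edge has to cross every turn of the spiral, so the construction gives no bound on the crossing number. Is the problem hard for some fixed number of crossings? Our programs also rely on exponentially small differences. Can an equilibrium be approximated to inverse-polynomial accuracy in polynomial time when the graph is one edge away from planarity?

\appendix

\section{Proof of Claim~\ref{claim:comb}}\label{app:comb}

Let $T_r$ vanish outside $[\gamma/2,2^r-\gamma/2]$, equal $1$ on $[\gamma,2^r-\gamma]$, and be linear on the two remaining intervals. Put $w_0=T_0$ and
\[
w_{i+1}(x)=w_i(x)-w_i(2^{i+1}-x).
\]
Then $w_i$ is supported in $[\gamma/2,2^i-\gamma/2]$, and $|w_i|\le T_i$. It equals $(-1)^j$ on $[j+\gamma,j+1-\gamma]$ for $0\le j<2^i$. So $c_{r,\gamma}=(T_r-w_r)/2$ has the stated values. By Lemma~\ref{lem:words}, it suffices to find a word that agrees with $Y[w_r]$ on a given box.

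The word
\[
\Phi=X[-y^+]\;Y[2x^+]\;X[-y^+]\;Y[x^+/2]
\]
is the identity on the quadrant $x,y\le0$. On the cone $|y|\le x/2$ it equals $(-x,\frac32x-y)$. It satisfies $\|\Phi(p)\|\le18\|p\|$ everywhere.

Assume that $R\ge2^{r+1}$. Put $B=[-R,R]\times[-2R,2R]$ and $\delta=\gamma/(768R)$. For $0\le i<r$, define the word
\[
E_i(x,y)=(2^i,0)+\Phi\bigl(x-2^i,\ \delta(y-3R)\bigr).
\]
For $|y|\le3R$, the second argument of $\Phi$ lies in $[-\gamma/128,0]$. There are three cases.
\begin{enumerate}
\item If $x\le2^i$, then $E_i(x,y)=(x,\delta(y-3R))$, and $w_{i+1}(x)=w_i(x)$.
\item If $x\ge2^i+\gamma/64$, then
\[
E_i(x,y)=\bigl(2^{i+1}-x,\ \tfrac32(x-2^i)-\delta(y-3R)\bigr),
\]
and $w_{i+1}(x)=-w_i(2^{i+1}-x)$.
\item Otherwise $E_i(x,y)$ is within $\gamma/2$ of $(2^i,0)$. Then $w_i$ vanishes at its first coordinate, and $w_{i+1}(x)=0$.
\end{enumerate}
It follows that $E_i(B)\subseteq B$ and that, for $0\le c\le1$,
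\[
E_i\,Y[cw_{i+1}]=Y[\delta cw_i]\,E_i\qquad\text{on }B .
\]
Put $E=E_0E_1\cdots E_{r-1}$. By induction, $Y[w_r]=E^{-1}\,Y[\delta^rw_0]\,E$ on $B$. The right-hand side is a word of polynomial size. \qed

\end{document}
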